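# Barrier-weighted metrics in the interior proximal algorithm for second-order cone programming: optimal limit points and a sharp condition for convergence of the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inexact interior proximal algorithm with variable metric of Alvarez, López and Ramírez for convex, possibly nonsmooth, second-order cone programs. Their convergence theorem concerns quasi-nonincreasing metrics $N_k$. We extend it to the metrics $N_k+\mu_k\nabla^2\varphi(x^k)$, where $\varphi$ is the logarithmic barrier and the weights $\mu_k>0$ are nonincreasing.

Assume that the iterates are strictly feasible, the errors are summable, and the regularization parameters satisfy $\inf\gamma_k\mu_k>0$ and $\sum1/\gamma_k=\infty$. If the solution set is nonempty and bounded, or if $N_k=0$, then every limit point is optimal. The case $N_k=0$, $\mu_k=1$ proves a conjecture of those authors. If a solution exists, the $N_k$ are uniformly positive definite and $\sum\mu_k/(k+1)<\infty$, then the whole sequence converges to a solution.

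The conditions on the weights are sharp. With $N_k=I$, exact steps and an explicit rule for $\gamma_k$, the iterates converge to a solution of every problem with a finite-valued objective and a nonempty compact solution set if and only if $\sum\mu_k=\infty$ and $\sum\mu_k/(k+1)<\infty$.

**Keywords:** proximal method, variable metric, second-order cone programming, self-concordant barrier, convergence of iterates.

## 1 Introduction

The subject of this paper is the convex program

$$\text{(SOCP)}\qquad f_*=\inf f(x);\quad Bx=d,\quad w^j(x)=A^jx+b^j\in\mathcal L^{m_j}_+,\ j=1,\dots,J.$$

Here $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $\mathcal L^m_+=\{(w_1,\bar w):\|\bar w\|\le w_1\}$ is the Lorentz cone.

Alvarez, López and Ramírez [1] introduced a proximal algorithm with variable metric (PAVM) for this problem. Each step minimizes, on the affine space $\{Bx=d\}$, the sum of $f$ and a quadratic term. The cone constraints are enforced only through the metric and the size of the regularization parameter $\gamma_k$.

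Their main result [1, Theorem 4.3] assumes quasi-nonincreasing metrics, a nonempty bounded solution set and $\sum1/\gamma_k=\infty$. It gives convergence of the values and optimality of the limit points. For uniformly positive definite metrics it also gives convergence of the iterates. These hypotheses can hold only if deleting the cone constraints leaves the optimal value unchanged (Remark 4.1). The metric suited to active constraints is the Hessian of the logarithmic barrier $\varphi$, and the theorem does not cover it. For that metric, optimality of the limit points with a general convex objective is conjectured in [1, §5.2].

Several lines of work are related.

- Variable metric quasi-Fejér theory [7] treats bounded metrics, which excludes barrier Hessians.
- On the orthant, Souza and Oliveira [15] analyze diagonal barrier metrics.
- With a linearized objective, the barrier metric gives the affine scaling method, which can fail on semidefinite programs [11]. Qian, Liao and Sun [14] obtained optimal accumulation points for smooth convex semidefinite programs with a nonempty bounded solution set, using an Armijo-type rule. Theirs is the closest result we know to our statement on limit points.
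- Other interior proximal methods put a nonquadratic distance or a barrier in the subproblem [3, 4, 8, 13]. Some of them have convergent iterates, and the combination of a quadratic term with a barrier-like term appears in [4]. De Marchi, Malitsky and Taylor [9] give tight rates for proximal mirror descent with a logarithmic barrier and solutions on the boundary.

We keep the quadratic subproblems of [1] and use the metrics

$$H_k=N_k+\mu_k\nabla^2\varphi(x^k).\tag{1.1}$$

The choice $\mu_k=0$ is the setting of [1, Theorem 4.3]. The choice $N_k=0$, $\mu_k=1$ is the setting of the conjecture. Theorem 4.4 covers both.

It also shows that slowly vanishing weights give convergence of the whole sequence when the cone constraints are active, which the barrier metric alone cannot guarantee (Proposition 6.1). For example, take $N_k=I$ and $\mu_k=\log^{-2}(k+3)$, with exact steps and the rule of Section 3.2. For every solvable problem with finite-valued $f$, the iterates converge to a solution and $f(x^k)-f_*=o(k^{-1}\log^2k)$. No smoothness, strict complementarity or Łojasiewicz inequality is needed.

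The use of a Bregman distance as a Lyapunov function comes from [6] and, for Hessian metrics, from [2]. That distance is infinite at a solution on the boundary, so we replace it by a shifted version. The main observation is that decreasing the weight $\mu_k$ produces an extra dissipation term. This term forces the barrier part of the Lyapunov function to vanish along a subsequence.

Section 2 collects facts on the barrier. Section 3 describes the algorithm, and Section 4 proves the main theorem. Section 5 treats the conjecture and an explicit method. Section 6 proves sharpness.

### Notation

We write $\mathcal B=\{x:Bx=d\}$, $\mathcal F=\{x:w^j(x)\in\operatorname{int}\mathcal L_+^{m_j}\text{ for all }j\}$ and $C=\mathcal B\cap\mathcal F$. The solution set is $\mathcal X^*$. The matrix $\mathbf A$ obtained by stacking the $A^j$ is assumed to have rank $n$. For $N\succeq0$ we put $\|v\|_N^2=\langle Nv,v\rangle$. The letter $K$ denotes constants that may depend on the problem and on the run, but not on the iteration index.

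## 2 Barrier preliminaries

For $w=(w_1,\bar w)$, let $\det w=w_1^2-\|\bar w\|^2$ and $\lambda_{\max}(w)=w_1+\|\bar w\|$. The function

$$\varphi(x)=-\sum_{j=1}^J\log\det w^j(x),\qquad x\in\mathcal F,$$

is a self-concordant barrier with parameter $\nu=2J$ [12, §4.3]. Its Hessian is $2\sum_j(A^j)^\top\mathcal Q_{w^j(x)}^{-1}A^j$, where the quadratic representation $\mathcal Q_w$ is positive definite with largest eigenvalue $\lambda_{\max}(w)^2$ [1, §2]. Therefore

$$\zeta(x):=\lambda_{\min}(\nabla^2\varphi(x))^{-1/2}\le\frac{\max_j\lambda_{\max}(w^j(x))}{\sqrt2\,\sigma_{\min}(\mathbf A)}.\tag{2.1}$$

In particular, $\zeta$ is bounded on bounded subsets of $\mathcal F$.

For $x\in\mathcal F$, put $\|v\|_x=\|v\|_{\nabla^2\varphi(x)}$ and

$$V(u,x)=\langle\nabla\varphi(x),x-u\rangle-\varphi(x),\qquad D(u,x)=V(u,x)+\varphi(u).$$

The function $V(\cdot,x)$ is affine on $\mathbb R^n$. The Bregman distance $D(u,x)\ge0$ is defined for $u\in\mathcal F$.

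**Proposition 2.1** ([12, §§4.1–4.2]). *Let $x\in\mathcal F$ and $r=\|y-x\|_x$.*

*(a) If $r<1$, then $y\in\mathcal F$ and, for every $v$,*
$$|\langle\nabla\varphi(y)-\nabla\varphi(x)-\nabla^2\varphi(x)(y-x),v\rangle|\le\frac{r^2}{1-r}\|v\|_x.$$

*(b) If $y\in\mathcal F$, then $\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\ge r^2/(1+r)$ and $D(y,x)\ge r-\log(1+r)$.*

*(c) If $y\in\overline{\mathcal F}$, then $\langle\nabla\varphi(x),y-x\rangle\le\nu$.*

**Lemma 2.2.** *Let $x\in\mathcal F$, $u\in\overline{\mathcal F}$ and $R=\|u-x\|_x$.*

*(a) The number $a=\nu+\langle\nabla\varphi(x),x-u\rangle$ is nonnegative, and $R\le a+\nu+2$.*

*(b) If $u\in\mathcal F$, then $R\le2D(u,x)+2$ and $\varphi(x)\le\varphi(u)+\nu\log(2+R)$.*

*(c) If $r=\|y-x\|_x\le1/2$, then*
$$V(u,y)-V(u,x)\le\langle\nabla^2\varphi(x)(y-x),y-u\rangle+2r^2(R+1).$$

*Proof.* (a) Proposition 2.1(c) gives $a\ge0$. Let $z=(x+u)/2\in\mathcal F$. Parts (b) and (c) of that proposition give
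$$R-2\le\frac{R^2}{2+R}\le\langle\nabla\varphi(z)-\nabla\varphi(x),u-x\rangle\le2\nu+\langle\nabla\varphi(x),x-u\rangle=\nu+a.$$

(b) The first bound follows from Proposition 2.1(b) and $\log(1+R)\le R/2+1$. For the second, let $y=x+(x-u)/(1+R)$, which lies in $\mathcal F$ by Proposition 2.1(a). By Proposition 2.1(c), the function $\tau\mapsto\varphi(u+\tau(y-u))$ has derivative at most $\nu/(1-\tau)$ on $[0,1)$. Integrate from $0$ to $\tau=(1+R)/(2+R)$, where the argument equals $x$.

(c) Direct expansion gives
$$V(u,y)-V(u,x)=\langle\nabla\varphi(y)-\nabla\varphi(x),y-u\rangle-D(y,x).$$
Drop the last term and apply Proposition 2.1(a) with $v=y-u$, for which $\|v\|_x\le R+1$. □

## 3 Proximal algorithm with a barrier-weighted metric

As in [1], we assume throughout:

**(A1)** $f_*>-\infty$.

**(A2)** $C\cap\operatorname{dom}f\ne\emptyset$.

The feasible set is then $\overline C$. Moreover $f_*=\inf_Cf$, by convexity of $f$ along segments that end at a point of $C\cap\operatorname{dom}f$.

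### 3.1 The algorithm

Fix summable sequences $\delta_k,\eta_k\ge0$.

**Step 0.** Choose $x^0\in C$ and $g^0\in\partial f(x^0)$.

**Step 1.** Given $x^k\in C$, choose a symmetric $N_k\succeq0$, a weight $\mu_k\ge0$ and a parameter $\gamma_k>0$. Define $H_k$ by (1.1). Find $x^{k+1}\in\mathcal B$, $g^{k+1}\in\partial f(x^{k+1})$ and $\omega^{k+1}$ such that

$$g^{k+1}+\gamma_kH_k(x^{k+1}-x^k)+B^\top\omega^{k+1}=\epsilon^{k+1},\tag{3.1}$$

$$\|\epsilon^{k+1}\|\le\delta_k,\qquad\|\epsilon^{k+1}\|\max(\|x^k\|,\|x^{k+1}\|)\le\eta_k.\tag{3.2}$$

**Step 2.** Increase $k$ by one and return to Step 1.

The steps are called *exact* if $\delta_k=\eta_k=0$. If $f$ is finite-valued and $H_k\succ0$, an exact step exists and $x^{k+1}$ is unique. In [1] the metric has the form $\mathbf A^\top\mathbf M_k\mathbf A$ with $\mathbf M_k$ block diagonal; we do not need this structure.

We use the abbreviations

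$$h^k=x^{k+1}-x^k,\qquad r_k=\|h^k\|_{x^k},\qquad\sigma_\ell=\sum_{k<\ell}\frac1{\gamma_k},\qquad S_\ell=\sum_{k<\ell}\frac{\mu_k}{k+1}.$$

Our basic hypothesis on a run is the following, for some $\beta>0$.

**(R)** All iterates lie in $C$, and $\gamma_k\ge\beta$. Either $\mu_k=0$ for all $k$, or
$$1\ge\mu_0\ge\mu_1\ge\dots>0\quad\text{and}\quad\gamma_k\mu_k\ge\beta\ \text{ for all }k.$$

When $\mu_k\equiv0$, we set $r_k=0$ and omit all barrier terms.

### 3.2 Strict feasibility

The next rule is a variant of [1, Proposition 3.1].

**Proposition 3.1.** *Let $\{\mu_k\}\subset(0,1]$ be nonincreasing, and suppose that*

$$\gamma_k\mu_k\ge\beta+\zeta(x^k)(\|g^k\|+\delta_k)\quad\text{for all }k.\tag{3.3}$$

*Then (R) holds.*

*Proof.* Suppose $x^k\in C$. Take the inner product of (3.1) with $h^k\in\ker B$ and use the monotonicity of $\partial f$:
$$\gamma_k\mu_kr_k^2\le\langle\epsilon^{k+1}-g^k,h^k\rangle\le(\|g^k\|+\delta_k)\,\zeta(x^k)\,r_k.$$
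Hence $r_k<1$, and $x^{k+1}\in C$ by Proposition 2.1(a). The bounds on $\gamma_k$ are immediate. □

### 3.3 Descent and boundedness

We first record a standard fact about real sequences.

**Lemma 3.2.** *Let $E_k,p_k,q_k,\theta_k\ge0$ satisfy $\sum\theta_k<\infty$ and $E_{k+1}+p_k\le(1+\theta_k)E_k+q_k$ for $k\ge k_0$. Then*
$$E_\ell+\sum_{k=k_0}^{\ell-1}p_k\le\Big(E_{k_0}+\sum_{k=k_0}^{\ell-1}q_k\Big)\prod_{k\ge k_0}(1+\theta_k).$$
*If $\sum q_k<\infty$, then $\{E_k\}$ converges.*

*Proof.* The left-hand side $Y_\ell$ satisfies $Y_{\ell+1}\le(1+\theta_\ell)Y_\ell+q_\ell$, which gives the bound. If $\sum q_k<\infty$, then $\{E_k\}$ is bounded, so its positive increments are summable. □

For $u\in\mathcal B\cap\operatorname{dom}f$, the subgradient inequality and (3.1)–(3.2) give

$$f(x^{k+1})-f(u)+\gamma_k\langle H_kh^k,x^{k+1}-u\rangle\le\langle\epsilon^{k+1},x^{k+1}-u\rangle\le\eta_k+\delta_k\|u\|.\tag{3.4}$$

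Taking $u=x^k$ in the first inequality and using (3.2), we get

$$f(x^{k+1})+\gamma_k\|h^k\|_{N_k}^2+\gamma_k\mu_kr_k^2\le f(x^k)+2\eta_k.\tag{3.5}$$

**Proposition 3.3.** *Under (R), the sequence $\{f(x^k)\}$ converges, and*
$$\sum\gamma_k\|h^k\|_{N_k}^2<\infty,\qquad\sum r_k^2<\infty.$$
*If $\mathcal X^*$ is nonempty and bounded, then $\{x^k\}$ is bounded.*

*Proof.* Apply Lemma 3.2 to (3.5) with $E_k=f(x^k)-f_*$, and use $\gamma_k\mu_k\ge\beta$ when the weights are positive. If $\mathcal X^*$ is nonempty and bounded, the sublevel sets of $f$ on $\overline C$ are bounded. □

## 4 Quasi-nonincreasing metrics with a barrier term

Two hypotheses on the matrices $N_k$ are used in this section.

**(H1)** $N_{k+1}\preceq N_k+\alpha_kI$, where $\alpha_k\ge0$ and $\sum\alpha_k<\infty$.

**(H2)** At least one of the following holds: $\mathcal X^*$ is nonempty and bounded; $\inf_k\lambda_{\min}(N_k)>0$; or $\alpha_k\equiv0$.

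Under (H1) the matrices $N_k$ are bounded. Under (R), (H1) and (H2), every $u\in\mathbb R^n$ admits a constant $K$ such that

$$\|x^k-u\|_{N_k}^2\le(1+K\alpha_{k-1})\|x^k-u\|_{N_{k-1}}^2+K\alpha_{k-1},\qquad k\ge1.\tag{4.1}$$

In the first case of (H2) this uses the boundedness of the iterates. The other two cases are immediate.

**Lemma 4.1.** *Assume (R), (H1) and (H2), and let $u\in\overline C\cap\operatorname{dom}f$. Let $\{c_k\}$ be a nondecreasing sequence such that $\Delta_k=V(u,x^k)+c_k$ satisfies*

$$\Delta_k\ge0,\qquad\|u-x^k\|_{x^k}\le2\Delta_k+\nu+2.\tag{4.2}$$

*Put $E_k=\frac12\|x^k-u\|^2_{N_{k-1}}+\mu_{k-1}\Delta_k$. Then there is a summable sequence $\theta_k\ge0$ such that, for all large $k$,*

$$E_{k+1}+(\mu_{k-1}-\mu_k)\Delta_k+\frac{f(x^{k+1})-f(u)}{\gamma_k}\le(1+\theta_k)E_k+\theta_k+\mu_k(c_{k+1}-c_k).\tag{4.3}$$

*Proof.* By Proposition 3.3, $r_k\le1/2$ for all large $k$. For these $k$, Lemma 2.2(c) and (4.2) give

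$$\begin{aligned}\mu_k\Delta_{k+1}\le{}&\mu_k\Delta_k+\mu_k\langle\nabla^2\varphi(x^k)h^k,x^{k+1}-u\rangle\\&+2\mu_kr_k^2(2\Delta_k+\nu+3)+\mu_k(c_{k+1}-c_k).\end{aligned}\tag{4.4}$$

For the quadratic part we have
$$\tfrac12\|x^{k+1}-u\|_{N_k}^2\le\tfrac12\|x^k-u\|_{N_k}^2+\langle N_kh^k,x^{k+1}-u\rangle.$$

Add the two inequalities. The inner products combine into $\langle H_kh^k,x^{k+1}-u\rangle$, which we bound by (3.4). Then apply (4.1) and write $\mu_k\Delta_k=\mu_{k-1}\Delta_k-(\mu_{k-1}-\mu_k)\Delta_k$. Since $\mu_k\Delta_k\le E_k$ and $\mu_k\le1$, we obtain (4.3) with
$$\theta_k=K\alpha_{k-1}+(2\nu+6)r_k^2+\beta^{-1}(\eta_k+\delta_k\|u\|).$$
This sequence is summable by Proposition 3.3. □

If $u\in C$, the constant choice $c_k=\varphi(u)$ gives $\Delta_k=D(u,x^k)$, and (4.2) holds by Lemma 2.2(b). For $u$ on the boundary we need to control the growth of the barrier along the iterates.

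**Lemma 4.2.** *Assume (R) with positive weights, (H1) and (H2). There is a constant $K_0$ such that*
$$\varphi(x^k)\le K_0+\nu\log\frac{k+1}{\mu_{k-1}}\qquad\text{for all }k\ge1.$$

*Proof.* Fix $u\in C\cap\operatorname{dom}f$ and take $c_k=\varphi(u)$. By (4.3), for all large $k$,
$$E_{k+1}\le(1+\theta_k)E_k+\theta_k+\beta^{-1}(f(u)-f_*).$$
Lemma 3.2 yields $E_k\le K(k+1)$, hence $D(u,x^k)\le K(k+1)/\mu_{k-1}$. By Lemma 2.2(b),
$$\varphi(x^k)\le\varphi(u)+\nu\log\big(4+2D(u,x^k)\big),$$
and the claim follows. □

For positive weights and $u\in\mathcal X^*$, we now define

$$c_k=\nu+K_0+\nu\log\frac{k+1}{\mu_{k-1}},\qquad\Delta_k(u)=V(u,x^k)+c_k.$$

The function $\Delta_k(\cdot)$ is affine, because $c_k$ does not depend on $u$. Let $E_k(u)$ be the corresponding quantity in Lemma 4.1. If $\mu_k\equiv0$, it is simply $\frac12\|x^k-u\|_{N_{k-1}}^2$.

**Proposition 4.3.** *Assume (R), (H1) and (H2), and let $u\in\mathcal X^*$. There is a constant $K$ such that, for all $\ell\ge1$,*

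$$E_\ell(u)+\sum_{k=1}^{\ell-1}(\mu_{k-1}-\mu_k)\Delta_k(u)+\sum_{k=0}^{\ell-1}\frac{f(x^{k+1})-f_*}{\gamma_k}\le K(1+S_\ell).\tag{4.5}$$

*If $\{S_\ell\}$ is bounded, then $\{E_k(u)\}$ converges.*

*Proof.* Suppose the weights are positive. Lemma 4.2 gives
$$\Delta_k(u)\ge\nu+\langle\nabla\varphi(x^k),x^k-u\rangle,$$
so (4.2) holds by Lemma 2.2(a). The sequence $\{c_k\}$ is nondecreasing, and $\log t\le t-1$ gives
$$\mu_k(c_{k+1}-c_k)=\nu\mu_k\Big(\log\frac{k+2}{k+1}+\log\frac{\mu_{k-1}}{\mu_k}\Big)\le\frac{\nu\mu_k}{k+1}+\nu(\mu_{k-1}-\mu_k).$$
The last term is summable. All terms on the left of (4.3) are nonnegative, since $f(u)=f_*$. Apply Lemma 3.2, and enlarge $K$ to account for the finitely many initial indices. If $\mu_k\equiv0$, the same argument applies without the barrier terms. □

**Theorem 4.4.** *Let $\{x^k\}$ be generated by the algorithm under (R), (H1) and (H2), and suppose that $\sigma_k\to\infty$.*

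*(i) The values $f(x^k)$ converge to $f_*$, and every limit point of $\{x^k\}$ belongs to $\mathcal X^*$.*

*(ii) If $\mathcal X^*\ne\emptyset$ and $\sum\sigma_k\eta_k<\infty$, then*
$$f(x^k)-f_*=O\Big(\frac{1+S_k}{\sigma_k}\Big).$$
*If in addition $\{S_k\}$ is bounded, then $f(x^k)-f_*=o(1/\sigma_k)$.*

*(iii) If $\mathcal X^*\ne\emptyset$, $\inf_k\lambda_{\min}(N_k)>0$ and*
$$\sum_{k=0}^\infty\frac{\mu_k}{k+1}<\infty,$$
*then the whole sequence $\{x^k\}$ converges to a point of $\mathcal X^*$.*

*Proof.* (i) By Proposition 3.3 the values have a limit $f_\infty\ge f_*$. Suppose $f_\infty>f_*$. Then there are $u\in C\cap\operatorname{dom}f$ and $\varrho>0$ with $f(x^k)\ge f(u)+\varrho$ for all large $k$. With $c_k=\varphi(u)$, inequality (4.3) gives
$$E_{k+1}+\varrho/\gamma_k\le(1+\theta_k)E_k+\theta_k$$
for all large $k$. Lemma 3.2 now implies $\sum1/\gamma_k<\infty$, a contradiction. Limit points are feasible, and they are optimal because $f$ is lower semicontinuous.

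(ii) For $k<\ell$, inequality (3.5) gives $f(x^\ell)\le f(x^{k+1})+2\sum_{k<i<\ell}\eta_i$. Divide by $\gamma_k$ and sum over $p\le k<\ell$:
$$(\sigma_\ell-\sigma_p)(f(x^\ell)-f_*)\le\sum_{k=p}^{\ell-1}\frac{f(x^{k+1})-f_*}{\gamma_k}+2\sum_{i>p}\sigma_i\eta_i.$$
The first assertion follows from (4.5) with $p=0$. If $\{S_\ell\}$ is bounded, both sums are bounded by tails of convergent series. Let $\ell\to\infty$ and then $p\to\infty$.

(iii) By Proposition 4.3, $\{E_k(u)\}$ converges for every $u\in\mathcal X^*$. In particular $\{x^k\}$ is bounded. We claim that there is an infinite set $\mathcal I$ of indices such that

$$\lim_{k\in\mathcal I}\mu_{k-1}\Delta_k(u)=0\qquad\text{for every }u\in\mathcal X^*.\tag{4.6}$$

There is nothing to prove if $\mu_k\equiv0$. Otherwise the weights are positive, and they tend to zero because they are nonincreasing and $\sum\mu_k/(k+1)<\infty$. Put $\tau_k=1-\mu_k/\mu_{k-1}\in[0,1)$. Then $\prod(1-\tau_k)=0$, so $\sum\tau_k=\infty$.

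Choose $u_0,\dots,u_q\in\mathcal X^*$ with the same affine hull as $\mathcal X^*$. By (4.5),
$$\sum_k\tau_k\sum_{i=0}^q\mu_{k-1}\Delta_k(u_i)<\infty.$$
Hence the inner sum tends to zero along some infinite set $\mathcal I$. Its terms are nonnegative, so each of them tends to zero along $\mathcal I$. Every $u\in\mathcal X^*$ is an affine combination of the $u_i$, and $\Delta_k(\cdot)$ is affine. This proves (4.6).

After passing to a subset of $\mathcal I$, we may assume that $x^k\to\bar x$ along $\mathcal I$. By (i), $\bar x\in\mathcal X^*$. The boundedness of $\{N_k\}$ and (4.6) give $E_k(\bar x)\to0$ along $\mathcal I$. Since $\{E_k(\bar x)\}$ converges, its limit is zero. Finally,
$$E_k(\bar x)\ge\tfrac12\inf_i\lambda_{\min}(N_i)\,\|x^k-\bar x\|^2,$$
so $x^k\to\bar x$. □

**Remark 4.1.** Take $\mu_k\equiv0$ and $N_k=\mathbf A^\top\mathbf M_k\mathbf A$. Hypothesis (H-ii) of [1] implies (H1), and its hypothesis (H-i) implies $\inf_k\lambda_{\min}(N_k)>0$. Thus Theorem 4.4 contains the conclusions of [1, Theorem 4.3] on values, limit points and iterates. The convergence of $E_k(u)$ corresponds to its part (iii).

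In this case the proof of (4.3) works for every $u\in\mathcal B\cap\operatorname{dom}f$, feasible or not. The proof of (i) then gives $f_*=\inf_{\mathcal B}f$. Within this class of metrics, a barrier term is therefore necessary whenever the cone constraints affect the optimal value.

When the solution set is bounded, part (i) requires no relation between consecutive matrices $N_k$.

**Proposition 4.5.** *Assume (R) and $\sigma_k\to\infty$. Suppose that $\mathcal X^*$ is nonempty and bounded and that $\sup_k\|N_k\|<\infty$. Then the conclusion of Theorem 4.4(i) holds.*

*Proof.* Otherwise there are $u\in C\cap\operatorname{dom}f$ and $\varrho>0$ with $f(x^k)\ge f(u)+2\varrho$ for all large $k$. The iterates are bounded, so
$$|\langle N_kh^k,x^{k+1}-u\rangle|\le K\|h^k\|_{N_k}\le\frac{\varrho}{\gamma_k}+\frac{K^2}{4\varrho}\gamma_k\|h^k\|_{N_k}^2.$$
The last term is summable by Proposition 3.3.

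Inequality (4.4) does not use (H1) or (H2). Apply it with $c_k=\varphi(u)$, and combine it with (3.4) and the preceding bound. For $E_k=\mu_{k-1}D(u,x^k)$ and all large $k$, we obtain
$$E_{k+1}+\varrho/\gamma_k\le(1+\theta_k)E_k+\theta_k$$
with $\sum\theta_k<\infty$. Lemma 3.2 contradicts $\sigma_k\to\infty$. □

## 5 Two specializations

### 5.1 The pure barrier metric

The algorithm PAVM-Log of [1, §5.1] is the case $N_k=0$, $\mu_k=1$. Here (H1) and (H2) hold with $\alpha_k=0$, and Theorem 4.4 gives the following.

**Corollary 5.1.** *Consider a run of PAVM-Log that stays in $C$, with $\inf\gamma_k>0$ and $\sum1/\gamma_k=\infty$. Then $f(x^k)\to f_*$, and every limit point solves (SOCP). If $\mathcal X^*\ne\emptyset$ and $\sum\sigma_k\eta_k<\infty$, then $f(x^k)-f_*=O(\sigma_k^{-1}\log k)$.*

In the setting of the conjecture, $f$ is finite-valued and $\mathcal X^*$ is nonempty and bounded. The iterates and subgradients are then bounded. Consequently, equality in the rule [1, (5.1)], or in (3.3), produces bounded parameters $\gamma_k$, and Corollary 5.1 applies. This proves the conjecture, with the rate $O(k^{-1}\log k)$ for exact steps.

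The condition $\sum1/\gamma_k=\infty$ cannot simply be omitted. Both rules allow $\gamma_k$ to be so large that the iterates hardly move.

### 5.2 An explicit method with convergent iterates

**Corollary 5.2.** *Let $f$ be finite-valued and let $N_k=N$ be a fixed positive definite matrix. Let $\{\mu_k\}\subset(0,1]$ be nonincreasing with $\sum\mu_k=\infty$, and define $\gamma_k$ by equality in (3.3).*

*(a) If $\mathcal X^*$ is nonempty and bounded, then $f(x^k)\to f_*$.*

*(b) If $\mathcal X^*\ne\emptyset$ and $\sum\mu_k/(k+1)<\infty$, then $\{x^k\}$ converges to a solution. With exact steps,*
$$f(x^k)-f_*=o\Big(1\Big/\sum_{i<k}\mu_i\Big).$$

*Proof.* Proposition 3.1 gives (R), and (H1) and (H2) are clear. The iterates are bounded, by Proposition 3.3 in case (a) and by (4.5) in case (b). Neither of these results assumes $\sigma_k\to\infty$.

It follows that $\{g^k\}$ and $\{\zeta(x^k)\}$ are bounded, so $\gamma_k\mu_k\le\Gamma$ for some constant $\Gamma$. Hence $\sigma_k\ge\Gamma^{-1}\sum_{i<k}\mu_i\to\infty$, and Theorem 4.4 applies. □

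## 6 Sharpness of the conditions on the weights

The examples in this section have variables $x=(s,y)\in\mathbb R^2$, no equality constraint, and the single cone constraint
$$\tfrac12(s+y,\,s-y)\in\mathcal L^2_+.$$
The feasible set is the nonnegative quadrant. We have $\varphi(s,y)=-\log s-\log y$ and $\zeta(s,y)=\max(s,y)$.

### 6.1 A nonconvergent run

The construction uses convex level sets whose tilt alternates near the solution set. This idea comes from the counterexamples in [5, 10].

**Proposition 6.1.** *Let $\{\mu_k\}\subset(0,1]$ be nonincreasing with $\sum\mu_k/(k+1)=\infty$, and let $\kappa\in\{0,1\}$. Use exact steps, $N_k=\kappa I$ and equality in (3.3). There are a Lipschitz convex function $f$ on $\mathbb R^2$, with $\mathcal X^*$ nonempty and compact, and an initial pair $(x^0,g^0)$ for which $\{x^k\}$ has two distinct limit points.*

*Proof.* For a sequence $\mathbf z=(z_i)_{i\ge0}$ with values in $\{2,3\}$, define
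$$f_i(s,y)=4^{-i}y+16^{-i}(|s-z_i|-2),\qquad f=\sup_{i\ge0}f_i.$$
The function $f$ is convex and $\sqrt2$-Lipschitz. It is nonnegative, because $f_i\to0$ uniformly on bounded sets, and $f(2,0)=0$. A feasible zero of $f$ satisfies $y\le4^{-i}(2-|s-z_i|)$ for all $i$. Thus $\mathcal X^*$ is a nonempty compact subset of $[0,5]\times\{0\}$.

*Active pieces.* Let $(s,y)$ lie in the strip $T=[2,3]\times(0,1]$. Then $f(s,y)>0$, so only finitely many pieces matter near this point. Hence $\partial f(s,y)$ is the convex hull of the subdifferentials of the active pieces. Every active index satisfies

$$4^{-i}<y<16\cdot4^{-i}.\tag{6.1}$$

The left inequality follows from $f_i(s,y)>0$ and $|s-z_i|\le1$. The right inequality is clear for $i=0$. If $i\ge1$ and $y\ge16\cdot4^{-i}$, then
$$f_{i-1}(s,y)\ge\tfrac12\,4^{-(i-1)}y>4^{-i}y\ge f_i(s,y),$$
so $i$ is not active.

*The iterates.* Fix $z_0=z_1=2$, $x^0=(2,1)$ and $g^0=(0,1/4)$. By (6.1), only $f_1$ is active at $x^0$, so $g^0\in\partial f(x^0)$. Write $x^k=(s_k,y_k)$. Equation (3.1) becomes

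$$\begin{aligned}\gamma_k(\kappa+\mu_ks_k^{-2})(s_k-s_{k+1})&=g_1^{k+1},\\ \gamma_k(\kappa+\mu_ky_k^{-2})(y_k-y_{k+1})&=g_2^{k+1}.\end{aligned}\tag{6.2}$$

Proposition 3.1 gives $y_k>0$. The function $f$ is nondecreasing in $y$, so $\{y_k\}$ is nonincreasing. Also, $f$ is nondecreasing in $s$ for $s\ge3$ and nonincreasing in $s$ for $s\le2$. The first equation in (6.2) therefore keeps $s_k$ in $[2,3]$.

All iterates thus lie in $T$, and $\beta\le\gamma_k\mu_k\le\Gamma:=\beta+3\sqrt2$. Since $\sum\mu_k=\infty$, Theorem 4.4(i) shows that $y_k\to0$.

By (6.1), $g_2^{k+1}\le y_{k+1}$. The second equation in (6.2) then gives $y_{k+1}^{-1}\le y_k^{-1}+y_k/\beta$. Squaring and summing, with $y_k\le y_0=1$, we obtain

$$y_{k+1}^{-2}\le(1+\beta^{-1})^2(k+1).\tag{6.3}$$

*Eventually constant sequences.* Suppose $z_i=z$ for all large $i$. We claim that $s_k=z$ for infinitely many $k$.

For large $k$, every piece active at $x^{k+1}$ has $z_i=z$, by (6.1) and $y_k\to0$. If $s_{k+1}\ne z$, then $g_1^{k+1}$ has the sign of $s_{k+1}-z$, and (6.1) gives $|g_1^{k+1}|\ge y_{k+1}^2/256$. By (6.2) and (6.3),
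$$|s_k-z|-|s_{k+1}-z|\ge\frac{\mu_k\,y_{k+1}^2}{512\,\Gamma}\ge\frac{c\,\mu_k}{k+1}$$
for a constant $c>0$. These lower bounds have infinite sum, so the inequality cannot hold for all large $k$. This proves the claim.

*Choice of $\mathbf z$.* By (6.1), the subdifferentials at $x^0,\dots,x^k$ do not depend on the entries $z_i$ with $16\cdot4^{-i}\le y_k$. Exact steps are unique, and (6.2) determines $g^{k+1}$. Changing those entries therefore leaves the run up to time $k$ unchanged.

We now fix the entries in stages. Set all entries not yet fixed equal to $3$. By the claim, there is a later time $k$ with $s_k=3$ at which $y$ has at least halved since the previous stage. Fix a longer finite initial segment of $\mathbf z$ that contains all indices with $16\cdot4^{-i}>y_k$. Repeat with the value $2$, then with $3$, and so on.

The run for the resulting sequence $\mathbf z$ agrees with the run of each stage up to the time selected at that stage. It therefore has both $(2,0)$ and $(3,0)$ as limit points. □

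With $\kappa=0$ and $\mu_k=1$, this shows that Corollary 5.1 cannot be strengthened to convergence of the iterates.

### 6.2 The exact range of weights

**Theorem 6.2.** *Let $\{\mu_k\}\subset(0,1]$ be nonincreasing and let $\beta>0$. Consider the exact algorithm with*
$$H_k=I+\mu_k\nabla^2\varphi(x^k),\qquad\gamma_k=\frac{\beta+\zeta(x^k)\|g^k\|}{\mu_k}.$$
*Let $\mathcal P$ be the class of problems (SOCP) that satisfy (A2) and have a finite-valued objective and a nonempty compact solution set.*

*(a) The values converge to $f_*$ for every problem in $\mathcal P$ and every initial pair if and only if $\sum\mu_k=\infty$.*

*(b) The iterates converge to a solution for every problem in $\mathcal P$ and every initial pair if and only if*
$$\sum_k\mu_k=\infty\qquad\text{and}\qquad\sum_k\frac{\mu_k}{k+1}<\infty.$$

*Proof.* Sufficiency in both parts is Corollary 5.2. The necessity of $\sum\mu_k/(k+1)<\infty$ in (b) is Proposition 6.1.

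Suppose that $\sum\mu_k<\infty$. On the quadrant, take $x^0=(1,1)$ and
$$f(s,y)=|s-L|+|y-1|,\qquad L>1+\sqrt2\,\beta^{-1}\sum_k\mu_k.$$
Since $H_k\succeq I$, we have $\|h^k\|\le\|g^{k+1}\|/\gamma_k\le\sqrt2\,\mu_k/\beta$. Hence $\sup_ks_k<L$. The values do not tend to $f_*=0$, and the iterates do not tend to the solution. □

### 6.3 Concluding remarks

The proofs in Section 4 use the barrier only through Proposition 2.1. They therefore apply to any self-concordant barrier with a positive definite Hessian, including the log-determinant barrier of semidefinite programming.

The constants in the rate estimates depend on the run, so these estimates are asymptotic and are not complexity bounds. We make no claim for positive weights with $\inf\gamma_k\mu_k=0$.

## References

[1] F. Alvarez, J. López and H. Ramírez C., *Interior proximal algorithm with variable metric for second-order cone programming: applications to structural optimization and support vector machines*, Optim. Methods Softw. 25 (2010). Statement numbers refer to the preprint version.

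[2] F. Alvarez, J. Bolte and O. Brahic, *Hessian Riemannian gradient flows in convex programming*, SIAM J. Control Optim. 43 (2004), 477–501.

[3] A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. 16 (2006), 697–725.

[4] A. Auslender, M. Teboulle and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res. 24 (1999), 645–668.

[5] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), 553–603.

[6] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim. 3 (1993), 538–543.

[7] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal. 78 (2013), 17–31.

[8] R. Cominetti, *Coupling the proximal point algorithm with approximation methods*, J. Optim. Theory Appl. 95 (1997), 581–600.

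[9] A. De Marchi, Y. Malitsky and A. B. Taylor, *Mirror descent algorithms with logarithmic barriers*, arXiv:2608.22834, 2026.

[10] J. Ch. Gilbert, C. C. Gonzaga and E. Karas, *Examples of ill-behaved central paths in convex optimization*, Math. Program. 103 (2005), 63–94.

[11] M. Muramatsu, *Affine scaling algorithm fails for semidefinite programming*, Math. Program. 83 (1998), 393–406.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[13] S. Pan and J.-S. Chen, *Interior proximal methods and central paths for convex second-order cone programming*, Nonlinear Anal. 73 (2010), 3083–3100.

[14] X. Qian, L.-Z. Liao and J. Sun, *A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming*, Math. Program. 179 (2020), 1–19.

[15] S. Souza and P. R. Oliveira, *A new class of interior proximal methods for optimization over the positive orthant*, Optimization Online, 2006.
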